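\documentclass[11pt,onecolumn]{revtex4-1}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Limits of Gauge Fixing and Preconditioning for Generalized Belief
Propagation on the Diluted 2D Edwards-Anderson Model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Fixing the gauge of the plaquette Generalized Belief Propagation (GBP)
equations is observed to extend their convergence to lower temperatures. We
prove limits to this kind of improvement. Take independent couplings on the
square lattice whose law has an atom at zero and a support containing
$[-1,1]$. Below an absolute temperature, for any gauge chosen in advance, with
high probability every fixed point of gauge fixed GBP is linearly unstable,
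for every uniform damping and every fixed update order. For diluted Gaussian
couplings this holds at all temperatures. For diluted $\pm1$ couplings it
holds at low temperature in the original gauge with parallel updates. We then
allow any periodic finite range preconditioning of the equations, tuned to the
temperature and to the nearby couplings. If its condition number is $\kappa$,
then for $\beta\ge C\ln 2\kappa$ it is unstable on a sparse sample with
$|J|\le1$ that has only one fixed point. On this class of samples the
logarithm is optimal: $\kappa=e^{2\beta}$ removes the instability.
\end{abstract}

\maketitle

\section{Introduction}

The Edwards-Anderson (EA) model on a periodic square lattice gives $N$ Ising
spins the energy
\[
\mathcal H=-\sum_{\langle i,j\rangle}J_{ij}s_is_j ,
\]
with independent, identically distributed couplings. It is called diluted when
$J_{ij}=0$ has positive probability. Its marginals at inverse temperature
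$\beta$ can be approximated by Kikuchi's Cluster Variational Method (CVM)
\cite{kikuchi}. The stationary points of the CVM free energy are the fixed
points of Generalized Belief Propagation (GBP) \cite{yedidia}, just as those
of the Bethe free energy are the fixed points of Belief Propagation (BP). When
the iteration does not settle, one turns to the much slower Double Loop
algorithms \cite{yuille,HAK}.

Dom\'inguez, Lage-Castellanos, Mulet, Ricci-Tersenghi and Rizzo \cite{source}
found a cheaper remedy. They identified a gauge invariance of the plaquette
equations, fixed it, and updated together all the fields acting on a spin. In
their simulations with $J=\pm1$ this algorithm, GBP+GF, converges up to
$\beta\simeq1.2$, against $\beta\simeq0.96$ for standard GBP. They attribute
the failure of the latter to its implementation. Other ways of removing the
redundancy of GBP appear in \cite{pakzad,wang,gaugefree}, and the onset of non
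convergence was examined numerically in \cite{replica}. The difficulty
persists in recent applications, which still fall back on Double Loop
\cite{tindall}. It is natural to ask how much more a better implementation can
give.

The closest rigorous results concern BP. Its stable fixed points are local
minima of the Bethe free energy \cite{heskes}. Uniform damping stabilizes a
fixed point exactly when all eigenvalues of the Jacobian have real part below
one (see \cite{mooij,WF}). Watanabe and Fukumizu \cite{WF} proved that a
frustrated graph with two independent cycles has a single BP fixed point, and
we shall use graphs of this kind. Recently Watanabe \cite{watanabe} exhibited
a model with Gaussian variables whose only local minimum is unstable for every
damping. These statements involve one iteration and one scalar parameter. We
know of no earlier obstruction that covers all gauges of GBP, or all well
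conditioned local preconditioners, even for BP.

In this paper we prove both. The mechanism is the oscillation of a negative
feedback loop with a long delay, which is classical in control theory. The
work lies in showing that the implementation cannot remove it. In
Sec.~\ref{sec:gauge} we describe all gauges and show that they have the same
fixed points. In Sec.~\ref{sec:thin} we introduce the sparse samples used in
the proofs. In Sec.~\ref{sec:every} we show that, for a gauge chosen in
advance, typical diluted samples with support containing $[-1,1]$ have no
stable fixed point at low temperature. There we also treat diluted $\pm1$
couplings for parallel GBP+GF. In Sec.~\ref{sec:local} we show that a local
preconditioner needs a condition number $e^{\Theta(\beta)}$ to avoid
instability on all sparse samples with a unique fixed point. Dilution is used
throughout. What remains open is listed in Sec.~\ref{sec:end}.

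\section{Gauge fixed GBP on the square lattice}
\label{sec:gauge}

The regions $R$ are the plaquettes $P$, links $L$ and sites $i$, with counting
numbers $c_R=1,-1,1$. We absorb $\beta$ in the messages. Each plaquette sends
a coupling $U_{P\to L}$ to each of its links, and the beliefs are
\begin{equation}
b_R\propto\exp\Bigl[\sum_{L=\{i,j\}\subset R}\Bigl(\beta J_L+
\sum_{P\supset L,\,P\ne R}U_{P\to L}\Bigr)s_is_j+\sum_{i\in R}h_{R,i}s_i\Bigr].
\label{eq:beliefs}
\end{equation}
All messages are finite. We write $h_i=h_{i,i}$ and $t_L=\tanh\beta J_L$.

The nine regions containing $i$ form a $3\times3$ grid $\Gamma_i$, with $i$ in
the center. It has eight \emph{rim} arrows $P\to L$ and four \emph{spokes}
$L\to i$. Each arrow carries one cavity field acting on $s_i$, and $h_{R,i}$
is the sum of those that enter $R$ or its subregions from outside $R$. The
gauge transformations of \cite{source} are the circulations around the four
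faces of $\Gamma_i$. They form the kernel of the map from the twelve cavity
fields to the nine $h_{R,i}$, whose image is the hyperplane
\begin{equation}
\sum_{R\ni i}c_Rh_{R,i}=0 .
\label{eq:sum}
\end{equation}

For an arrow $R\to R'$, sum the factors of $b_R$ that involve $R\setminus R'$
over these spins. This generates a field $F_{R\to R',i}$ on each $i\in R'$,
which does not depend on the fields at $i$. When $R'$ is a link it also
generates a coupling $\hat U_{R\to R'}$. The GBP equations say that $b_R$
marginalizes to $b_{R'}$:
\begin{equation}
U_{P\to L}=\hat U_{P\to L},\qquad
r_{R\to R',i}:=h_{R,i}+F_{R\to R',i}-h_{R',i}=0 .
\label{eq:gbp}
\end{equation}
We call $r$ the residuals.

Setting some cavity fields to zero fixes the gauge exactly when the arrows
that are kept form a spanning tree $\cT_i$ of $\Gamma_i$. By a \emph{gauge} we
mean a choice of such a tree at every site. To update site $i$, one solves
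(\ref{eq:sum}) and the eight equations $r=0$ on $\cT_i$ for the fields at $i$.
The solution is unique, since $\sum_{R\ni i}c_R=1$. With damping
$\eta\in(0,1]$, the fields move a fraction $\eta$ of the way to it.

A \emph{sweep} updates every site once, in a fixed order. Ties are allowed and
mean simultaneous updates. It also updates every $U$ once, at any moment and
with any damping. A fixed point is \emph{unstable} if the Jacobian of the
sweep has an eigenvalue of modulus larger than one. GBP+GF uses the
\emph{cyclic gauge}: all spokes are kept, and each plaquette, oriented
counterclockwise, keeps at each corner the arrow to the outgoing link.

Four equations per site are never used, so we must exclude spurious fixed
points. Each dropped arrow closes one cycle with $\cT_i$. By planar duality
the dropped arrows form a spanning tree of the dual of $\Gamma_i$. The faces
enclosed by the cycle of a dropped rim arrow are one branch of this tree at
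the outer face. Therefore
\begin{equation}
\text{the cycles of distinct dropped rim arrows enclose disjoint sets of faces.}
\label{eq:planar}
\end{equation}

\begin{lemma}
\label{lem:faithful}
In every gauge, the fixed points of a sweep are the solutions of
(\ref{eq:gbp}). Likewise, at a fixed point, the linearized equations for $U$
and for the kept arrows imply all the linearized equations.
\end{lemma}

\begin{proof}
Each variable is updated once, so at a fixed point the equations for $U$ and
for the kept arrows hold. In particular $b_L$ and the marginal of $b_P$ on $L$
have the same coupling. Give each arrow $R\to R'$ of $\Gamma_i$ the mismatch
$|\langle s_i\rangle_{b_R}-\langle s_i\rangle_{b_{R'}}|$. It vanishes on kept
spokes. Let $S_{\rm k}$ and $S_{\rm d}$ be the total mismatches of the kept
and of the dropped rim arrows of the lattice.

Suppose that $P\to L$, with $L=\{i,j\}$, is kept in $\Gamma_i$. The two
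distributions on $L$ then give $s_i$ the same conditional mean $a+\theta s_j$,
with $|\theta|<1$. So the mismatch of this arrow is $|\theta|$ times that of
its twin in $\Gamma_j$, and both vanish if both are kept. Hence
$S_{\rm k}\le\max|\theta|\,S_{\rm d}$.

The mismatch of a dropped rim arrow is at most the sum of the other mismatches
on its cycle. A kept rim arrow borders one inner face, so by (\ref{eq:planar})
it lies on at most one of these cycles. Hence $S_{\rm d}\le S_{\rm k}$, and
all mismatches vanish. Two pair distributions with the same coupling and the
same means coincide, because the covariance matrix of $(s_i,s_j)$ is positive
definite. Every step applies equally to first order variations.
\end{proof}

In the cyclic gauge this reduces to the uniqueness of the stationary law of a
Markov chain running around a plaquette, an argument used in another setting
by Evans \cite{evans}.

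\section{GBP on thin samples}
\label{sec:thin}

A site is \emph{isolated} if its four couplings vanish. A sample is
\emph{thin} if every plaquette has an isolated corner. In an arbitrary sample,
a connected component of the non zero couplings is thin if every plaquette
within distance two of it has an isolated corner.

\begin{lemma}
\label{lem:thin}
At every fixed point, the fields on a thin component are
\begin{equation}
h_{R,i}=\sum_{L\ni i,\;L\not\subset R}u_{L\to i},\qquad
\tanh u_{L\to i}=t_L\tanh\sum_{L'\ni j,\;L'\ne L}u_{L'\to j}\quad(L=\{i,j\}),
\label{eq:bp}
\end{equation}
so $u$ is a fixed point of BP. The perturbations of these fields form an
invariant subspace of the Jacobian, on which it acts as if the component were
alone. On a thin sample, (\ref{eq:bp}) with $U=0$ is a bijection between the
fixed points of BP and those of GBP.
\end{lemma}

\begin{proof}
Summing over a spin with field $h$ that lies between couplings $a$ and $b$
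generates the coupling $[\phi(h+b)-\phi(h-b)]/4$, where
$\phi(y)=\ln\cosh(y+a)-\ln\cosh(y-a)$. It vanishes if $a=0$, and otherwise its
modulus is smaller than $|a|$.

Consider the four messages $U$ that travel clockwise across the links of an
isolated site. Each is generated by a chain in which the previous one is a
coupling. Their moduli cannot decrease strictly all the way around, so they
vanish. So do the counterclockwise ones. Thus, if $P$ has an isolated corner,
both links at that corner have zero coupling in $b_P$. Every chain of three
links of $P$ contains one of them. All $\hat U_{P\to L}$ therefore vanish,
whatever the fields.

It follows that the regions meeting a thin component carry only the couplings
$\beta J_L$, also after its fields are perturbed. These fields neither feel
nor affect any other variable, which gives the invariant subspace.

For a plaquette meeting the component, $b_P$ is an Ising model on a forest. At
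a fixed point it factorizes as $\prod_ib_i\prod_{L=\{i,j\}}b_L/(b_ib_j)$. So
$h_{P,i}=h_{L,i}+h_{D,i}-h_i$, where $L$ and $D$ are the links of $P$ at $i$.
Put $u_{L\to i}=h_i-h_{L,i}$. Then (\ref{eq:sum}) becomes
$h_i=\sum_Lu_{L\to i}$, and the equations on the spokes become those of BP.
The converse holds because BP beliefs are consistent on any forest.
\end{proof}

A \emph{dumbbell} consists of two cycles joined by a path, the \emph{bar}. The
product $w$ of the $t_L$ is required to be positive on one cycle and negative
on the other, and the couplings of the bar are positive. We allow a bar of
length zero. The next fact is a special case of the results of \cite{WF}, with
a short direct proof.

\begin{lemma}
\label{lem:unique}
On a dumbbell, and on a single cycle, the only fixed point of BP is $u=0$.
\end{lemma}

\begin{proof}
Let a cycle receive the field $H$ at one site. Each of the two messages that
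come back to this site solves an equation $x=\phi(H+x)$. Here $\phi$ is an odd
contraction, increasing if $w>0$ and decreasing if $w<0$. So $x$ has the sign
of $wH$, and $x=0$ if $H=0$. The bar preserves signs. The field entering one
cycle of a dumbbell thus has the opposite sign to itself, and must vanish.
\end{proof}

We now linearize a thin sample around $h=0$. For an arrow $R\to R'$ of
$\Gamma_i$, let $\{i,j\}$ be the link at $i$ that lies in $R$ and not in $R'$.
Since a plaquette has at most two non zero couplings,
\begin{equation}
F_{R\to R',i}=t_{ij}\,(h_{R,j}+t_{jk}h_{R,k}),
\label{eq:F}
\end{equation}
where $k$ is the corner of $R$ opposite to $i$. The last term is absent if $R$
is a link. As coordinates $x$ on (\ref{eq:sum}) we take
\[
u_{L\to i}=h_i-h_{L,i},\qquad v_{P,i}=h_{P,i}-h_{L,i}-h_{D,i}+h_i ,
\]
for which $h_i=\sum_Lu_{L\to i}-\sum_Pv_{P,i}$. If $L=\{i,l\}$ and $D=\{i,j\}$
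are the links of $P$ at $i$, substitution in (\ref{eq:gbp}) gives
\begin{align}
r_{D\to i}&=-u_{D\to i}+t_D\Bigl(\sum_{L'\ni j,\;L'\ne D}u_{L'\to j}
-\sum_{P'\ni j}v_{P',j}\Bigr),\label{eq:spoke}\\
r_{P\to L,i}&=v_{P,i}+r_{D\to i}+t_D\,r_{P\to D,j}.\label{eq:rim}
\end{align}

Let $B$ be the linearized BP map on the messages $u$ of the non zero links,
extended by zero to all other coordinates, and put $\Lambda=I-B$. Equation
(\ref{eq:rim}) expresses $v$ through $r$, and (\ref{eq:spoke}) then does the
same for the rest of $\Lambda x$. Conversely they express $r$ through
$\Lambda x$, because the recursion (\ref{eq:rim}) stops after at most three
steps. So \emph{$r$ and $\Lambda x$ are local linear functions of each other,
with norms bounded uniformly in $\beta$ and in the thin sample.}

In the linearized BP equations, a cycle that receives the field $H$ returns
the total field $gH$, where
\begin{equation}
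g=\frac{2w}{1-w}\in(-1,\infty).
\label{eq:gain}
\end{equation}
We call $g$ the gain of the cycle. Unless stated otherwise, each cycle of a
dumbbell consists of the eight links that surround an isolated site, and the
bar runs straight between the midpoints of two facing sides. This pattern is
thin.

\section{Non convergence in every gauge}
\label{sec:every}

\begin{theorem}
\label{thm:gauge}
There is an absolute constant $\beta_0$ with the following property. Let the
couplings on a square torus be independent, with a common law that has an atom
at $0$ and whose support contains $[-1,1]$. Let $\beta\ge\beta_0$. There is
$c>0$ such that, for large $N$ and any gauge chosen independently of the
couplings, with probability at least $1-e^{-cN}$ every fixed point is unstable
for every update order and every damping $\eta\in(0,1]$. If the support is the
whole real line, this holds for all $\beta>0$.
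\end{theorem}

The gauge may vary from site to site. The order and the damping may be chosen
after seeing the sample.

A link transmits three copies of each message, one for each region that
contains it. Away from a fixed point the copies differ after a turn, and the
fate of the difference depends on the gauge. We first show how to keep it out
of the bar. Say that $\cT_i$ \emph{blocks horizontally} if the tree paths
between the three regions in the east column of $\Gamma_i$ avoid the west
column, and vice versa. Vertical blocking is defined in the same way.

\begin{lemma}
\label{lem:block}
Every spanning tree of $\Gamma_i$ blocks horizontally or vertically.
\end{lemma}

\begin{proof}
If it does not block horizontally, some dropped rim arrow inside the east or
west column has a cycle that meets both columns. This cycle encloses a full
row of faces. If the tree does not block vertically, a dropped rim arrow
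inside the top or bottom row has a cycle that encloses a full column of faces.
A row and a column share a face, which contradicts (\ref{eq:planar}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauge}]
Take a horizontal dumbbell whose bar has sites $-1,0,\dots,\ell,\ell+1$, and
suppose that the trees at $0$ and $\ell$ block horizontally. Call \emph{inner}
the $\ell$ links between these two sites. Removing them leaves two
\emph{ends}, each a cycle with a pendant link. By Lemmas \ref{lem:thin} and
\ref{lem:unique}, the fields on the dumbbell vanish at every fixed point.

Let $V$ be the space of perturbations in which, for every inner link $L$ and
each $j\in L$, the three fields $h_{R,j}$ with $R\supset L$ are equal. On $V$,
by (\ref{eq:F}), the three terms $F$ that reach a site across an inner link
are equal. At a site strictly between $0$ and $\ell$, the first formula of
(\ref{eq:bp}), with these common values as the $u$, solves all twelve
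equations. It is therefore the update in every gauge. At site $0$ the terms
arriving from the east contribute nothing to the east column. Those arriving
from the west contribute equally to its three regions, because $\cT_0$ blocks.
The same holds at $\ell$. So $V$ is invariant under every update.

We look for an eigenvector in $V$ with eigenvalue $\lambda=e^{\eta\sigma}$.
Let $M$ be the Jacobian of the undamped parallel update. Let $[j\prec i]$ be
$1$ if $j$ is updated before $i$, and $0$ otherwise. The eigenvalue equation
is
\begin{equation}
a\,x_i=\sum_j\lambda^{[j\prec i]}M_{ij}x_j,\qquad
a=1+\frac{\lambda-1}{\eta}=1+\sigma+O(\sigma^2),
\label{eq:eigen}
\end{equation}
with an error that is uniform in $\eta$.

Feed a unit message into an end across its inner link, and solve
(\ref{eq:eigen}) on its nine sites. Let $G(\sigma)$ be the common value of the
three fields that face the inner link. At $\sigma=0$ this linear system is
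regular. Indeed, a solution of the homogeneous system has $r=0$ by Lemma
\ref{lem:faithful}, applied to the end alone, and hence $\Lambda x=0$. But
$\det\Lambda=(1-w)^2\ne0$ for an end. The solution is thus the one given by
BP, and $G(0)=t_0^2g$, where $t_0$ belongs to the pendant link.

Fix small closed intervals inside $(-1,1)$ for the $t_L$ of the ends, so that
$t_0\approx0.99$ and the two cycles have $w\approx3/4$ and $w\approx-1/2$.
Their gains are close to $6$ and $-2/3$. An end has only finitely many gauges
and orders, so $G(\sigma)=G(0)+O(\sigma)$ with an absolute constant.

Let $\tau$ be the product of the $t_L$ over the inner links. Let $n\le\ell$ be
the number of inner links whose two sites are not updated simultaneously.
Following (\ref{eq:eigen}) once up and down the bar, we obtain an eigenvector
whenever
\begin{equation}
G_{\rm west}(\sigma)\,G_{\rm east}(\sigma)\,\tau^2\lambda^na^{-2(\ell-1)}=1 .
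\label{eq:loop}
\end{equation}
Assume $\tau^2\ge0.95$, so that
$\gamma=-G_{\rm west}(0)G_{\rm east}(0)\tau^2$ lies in $[3,5]$. Put
$z=(2\ell-2-\eta n)\sigma$; the prefactor is at least $\ell-2$. For $|z|\le10$
the left side of (\ref{eq:loop}) is $-\gamma e^{-z}(1+O(1/\ell))$. By
Rouch\'e's theorem there is an absolute $\ell_0$ such that, for
$\ell\ge\ell_0$, a root lies within distance $1/2$ of $\ln\gamma+i\pi$. It has
$\Re z>0$, so $|\lambda|>1$.

It remains to find such a dumbbell in the sample. By Lemma \ref{lem:block} at
least half of the sites block in the same direction, say horizontally. Split
all but $o(N)$ sites into groups of five, lying in a row at spacing $\ell_0$.
A fraction at least $3/8-o(1)$ of the groups contains two blocking sites, at a
distance $\ell\in[\ell_0,4\ell_0]$. We can therefore place a number of
dumbbells proportional to $N$ in disjoint boxes of bounded size, each with a
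margin of width four.

Choose $\beta_0$ so that $\tanh\beta_0$ exceeds all the $|t_L|$ allowed on the
ends and $(\tanh\beta_0)^{8\ell_0}>0.95$. For $\beta\ge\beta_0$, each box has
a probability bounded away from zero of carrying admissible couplings on its
dumbbell and zeros elsewhere. These events are independent, and by Lemma
\ref{lem:thin} any one of them makes all fixed points unstable. If the support
is $\mathbb R$, rescale $J$.
\end{proof}

\subsection{Diluted bimodal interactions}

The cycles above need couplings weaker than those of the bar. In the cyclic
gauge one strength is enough.

\begin{theorem}
\label{thm:pm}
Let the independent couplings take the values $0,1,-1$, each with a fixed
positive probability. There is an absolute $\beta_1$ such that, for
$\beta\ge\beta_1$ and large $N$, with probability at least $1-e^{-cN}$ every
fixed point of GBP+GF with parallel updates is unstable for every damping.
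\end{theorem}

\begin{proof}
Let $E=\{k,j\}$ and $D=\{j,i\}$ be the two links that precede $i$ around $P$.
By (\ref{eq:spoke}) and (\ref{eq:rim}), the undamped linearized update in the
cyclic gauge is
\[
u_{D\to i}\mapsto u_{D\to i}+r_{D\to i},\qquad
v_{P,i}\mapsto-t_D\,r_{P\to D,j}.
\]
In its eigenvalue equation we may set $u=0$ on the vanishing links, and
$v_{P,i}=0$ unless $t_Dt_E\ne0$. By (\ref{eq:rim}) the equations of these
variables are then satisfied, and the remaining ones read
\begin{equation}
\lambda u_{D\to i}=(Bu)_{D\to i}-t_D\sum_{P'\ni j}v_{P',j},\qquad
\lambda v_{P,i}=-(\lambda-1)\,t_D\,u_{E\to j}.
\label{eq:cyclic}
\end{equation}
This is the eigenvalue equation of BP, up to terms of order $\lambda-1$ next
to the turns.

Take two squares of side $n$ that meet at one corner, with $J=1$ on all their
links except one, where $J=-1$. This is a thin dumbbell with a bar of length
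zero. First put $|t_L|=1$ and $\lambda=e^{z/4n}$. Eliminating the straight
stretches leaves a system of bounded size, whose coefficients converge to
those of BP as $n\to\infty$, locally uniformly in $z$.

In the limit, let $x,y$ and $x',y'$ be the messages that the two squares bring
to their common corner. They satisfy $x=e^{-z}(x+x'+y')$ and
$x'=-e^{-z}(x'+x+y)$, and similarly for $y$ and $y'$. The determinant is
$(1-e^{-2z})(1+3e^{-2z})$, which vanishes at $z=(\ln3+i\pi)/2$. By Hurwitz's
theorem, for some fixed large $n$ there is an eigenvalue with $\Re\lambda>1$.
By continuity it persists when $\tanh\beta$ is close to $1$. The damped
eigenvalue $1+\eta(\lambda-1)$ also has real part above one. We conclude with
Lemmas \ref{lem:thin} and \ref{lem:unique} and disjoint boxes, as before.
\end{proof}

\section{Same equations, other algorithms}
\label{sec:local}

Gauge fixing, damping and ordering are all ways of turning residuals into
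corrections. We now allow any local way of doing so. Since $r$ and $\Lambda x$
are locally equivalent, it is convenient to work with the latter.

Fix $\beta$ and consider thin samples with $|J_L|\le1$ on rectangular tori. A
\emph{local scheme} of range $\rho$ is an iteration that fixes the
paramagnetic point $x=0$ and has there the Jacobian
\begin{equation}
I-A\Lambda .
\label{eq:scheme}
\end{equation}
The real block $A_{ij}$ vanishes if the sites $i,j$ are more than $\rho$
apart. Otherwise it is an arbitrary function of $j-i$, of the couplings within
distance $\rho$ of $i$, and of the position of $i$ modulo a period
$p\le\rho$. The sides of the tori are multiples of $p$. No continuity or
symmetry is assumed, and the rule may change with $\beta$. To include momentum
terms we allow $d\ge8$ coordinates per site, with $B$ extended by zero. The
\emph{condition number} of the scheme is
\[
\kappa=\sup\|A\|\cdot\sup\|A^{-1}\| ,
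\]
with Euclidean operator norms and suprema over the samples. It measures how
unevenly residuals of equal size are corrected. An overall damping, however
small, does not change it.

The usual implementations have $\kappa$ bounded independently of $\beta$. For
GBP+GF the correction at a site is an invertible function of the kept
residuals, and these determine $\Lambda x$ through (\ref{eq:spoke}) and
(\ref{eq:rim}). Giving each message its own constant damping, or updating
finitely many sublattices in turn, multiplies $A$ by a bounded local matrix
with bounded inverse.

Standard parallel GBP, with dampings $\eta_1$ on spokes and $\eta_2$ on rims,
adds $\eta_1r$ or $\eta_2r$ to each cavity field. Split this correction into
circulations $\delta_{P,i}$ and a remainder $y$ whose norm is comparable to
the change of $x$. Equating the two expressions for $v_{P,i}$ given by
(\ref{eq:rim}) shows that
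\[
\eta_2^{-1}(2\delta_{P,i}-t_L\delta_{P,l}-t_D\delta_{P,j})
+\eta_1^{-1}(2\delta_{P,i}-\delta_{P',i}-\delta_{P'',i})
\]
is a bounded linear function of $y$, where $P',P''$ are the neighbors of $P$
at $i$. On a thin sample this symmetric operator on $\delta$ is at least
$(2-\sqrt2)/\eta_2$. So $\|r\|\le C\|y\|$, and $\kappa$ is again bounded.

\begin{theorem}
\label{thm:lower}
There is $C=C(\rho,d)$ such that the following holds for every local scheme
with condition number $\kappa$. If $\beta\ge C\ln2\kappa$, there is a thin
sample with $|J_L|\le1$ on which the GBP equations have exactly one solution,
and at this solution the Jacobian (\ref{eq:scheme}) has an eigenvalue with
real part larger than one.
\end{theorem}

The proof takes the next three subsections. On a long bar, the slow dynamics
of any scheme is governed by a $2\times2$ matrix $Q$. Stability on a
ferromagnetic line forces $\det Q>0$. For every such $Q$ there is a dumbbell
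that oscillates. Only the form of $\Lambda$ is used, so the result holds for
BP as well.

Rescale $A$ so that $\|A\|\le1$ and $\|A^{-1}\|\le\kappa$, where we may
increase $\kappa$ to be at least $2$. Constants $c,C$ depend only on $\rho$
and $d$. A quantity is \emph{polynomial} if it is at most $\kappa^C$. Put
$t=\tanh\beta=1-\epsilon$. As $\epsilon\le2e^{-2\beta}$, we may assume that
$1/\epsilon$ exceeds any given polynomial. We need a root of
$\det(s+A\Lambda)$ with $\Re s>0$. All tori below have the same height
$p(4\rho+8)$.

\subsection{The ferromagnetic line}

Put $J=1$ on one horizontal line around the torus and $J=0$ elsewhere. By
Lemmas \ref{lem:thin} and \ref{lem:unique} the fixed point is unique. If the
required root exists for some length of the torus, we are done. Assume from
now on that it does not.

On vectors that are $p$-periodic up to a phase $e^{ik}$ per horizontal step,
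$A$ and $\Lambda$ act as matrices $\hat A(k)$ and $\hat\Lambda(k)$ of a fixed
size $n$. Their entries are Laurent polynomials in $e^{ik}$, with bounded
degrees and coefficients. The allowed $k$ become dense as the length grows. So
for all real $k$ the norm bounds hold for $\hat A(k)$, and the roots $s$ of
\[
f(s,k)=\det\bigl(s+\hat A(k)\hat\Lambda(k)\bigr)
\]
have $\Re s\le0$. Let $\Theta:\mathbb C^2\to\mathbb C^n$ be the isometry onto
the constant right moving and the constant left moving messages of the line.
Define
\[
Q=(q_{ab})=\Theta^*\hat A(0)^{-1}\Theta .
\]
This matrix is real and $\|Q\|\le\kappa$.

\begin{lemma}
\label{lem:det}
$\det Q\ge c\kappa^{-n}$.
\end{lemma}

\begin{proof}
The argument is modeled on the theory of hyperbolic polynomials. Let
$\omega(k)$ be the largest real part of a root of $f(\cdot,k)$. It is the
logarithm of the spectral radius of $\exp(-\hat A\hat\Lambda)$. The logarithm
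of the spectral radius of a holomorphic matrix function is subharmonic
\cite{vesentini}. Now $\omega$ is periodic, at most $0$ for real $k$, and at
most $C_1$ for $|\Im k|\le1$, with $C_1\ge1$. By the maximum principle,
$\omega(k)\le C_1|\Im k|$ on this strip.

Let $0<s\le1/p$. Then $f(s,\cdot)$ has no zero with $|\Im k|<s/C_1$. As a
Laurent polynomial in $e^{ik}$ it has boundedly many roots, all at distance at
least $s/2C_1$ from the unit circle. Comparing factor by factor gives
$|f(s,k)|\le C|f(s,0)|$ for $0\le k\le s$. For real $k$ the roots in $s$ lie
in the closed left half plane, so
\[
|f(s,k)|\ge|f(0,k)|=|\det\hat A(k)|\,|1-t^pe^{ipk}|^2 .
\]
Also $f(\cdot,0)$ is real and monic, with no positive root. Taking $k=s$ we
get
\begin{equation}
f(s,0)\ge c\kappa^{-n}s^2 .
\label{eq:flow}
\end{equation}
Moreover $f(0,0)\ge0$, which gives $0<\det\hat A(0)\le1$.

Now replace $t$ by $1$ in $\hat\Lambda(0)$, leaving $\hat A(0)$ unchanged.
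This changes $f(s,0)$ by $O(\epsilon)$. The new $\hat\Lambda(0)$ is normal,
its kernel is the range of $\Theta$, and its other eigenvalues have product
$p^2$. Since the coefficients of $f$ are bounded,
\[
f(s,0)=p^2\det\hat A(0)\,\det Q\;s^2+O(s^3+\epsilon).
\]
Compare with (\ref{eq:flow}), taking for $s$ a small multiple of
$\kappa^{-n}$ and assuming $\epsilon\le s^3$.
\end{proof}

\subsection{Choice of the two cycles}

Let $S=\operatorname{diag}(1,-1)$. On a bar of length $\ell$, with $s=z/\ell$,
we shall compare the equation $(\Lambda+sA^{-1})x=0$ with
\begin{equation}
S\psi'+zQ\psi=0\ \text{ on }[0,1],\qquad
\psi_1(0)=g_0\psi_2(0),\quad\psi_2(1)=g_1\psi_1(1),
\label{eq:ode}
\end{equation}
where $g_0$ and $g_1$ are the gains of the cycles.

By Lemma \ref{lem:det}, $SQ$ has real eigenvalues $\mu_+>0>\mu_-$. Their
difference $\mu$ lies between $2\sqrt{\det Q}$ and $2\kappa$, so the spectral
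projections $\Pi_\pm$ have polynomial norm. Problem (\ref{eq:ode}) has a non
zero solution exactly at the zeros of
\[
\Delta(z)=c_+e^{-z\mu_+}+c_-e^{-z\mu_-},\qquad
c_\pm=(-g_1,\,1)\,\Pi_\pm\binom{g_0}{1}.
\]
From $\Pi_++\Pi_-=I$ and $\mu(\Pi_+-\Pi_-)=2SQ-\operatorname{tr}(SQ)I$ we find
\begin{align*}
c_++c_-&=1-g_0g_1,\\
\mu(c_+-c_-)&=\Phi(g_0,g_1):=-(1+g_0g_1)\operatorname{tr}Q-2q_{21}g_0-2q_{12}g_1 .
\end{align*}
We want $g_0g_1<0$, so that the fixed point is unique, and $\Phi>0$.

Put $\alpha=\operatorname{tr}Q-2q_{12}$, $\alpha'=\operatorname{tr}Q-2q_{21}$
and $m=\max(|\alpha|,|\alpha'|)\le4\kappa$. Then
\[
4\det Q\le(\operatorname{tr}Q)^2-4q_{12}q_{21}
=(\alpha+\alpha')\operatorname{tr}Q-\alpha\alpha'\le8\kappa m ,
\]
so $1/m$ is polynomial. We have $\Phi(g,-1)=-\alpha+g\alpha'$ and
$\Phi(-1,g)=-\alpha'+g\alpha$. Hence $\Phi\ge m$ at one of the points
$(0,-1)$, $(-1,0)$, $(-1,2)$, $(2,-1)$, according as $m$ equals $-\alpha$,
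$-\alpha'$, $\alpha$ or $\alpha'$.

Increase both coordinates of this point by amounts in $[\delta,2\delta]$,
where $\delta=m/(100\kappa)$. Then $\Phi\ge m/2$. One gain lies in
$[\delta,3]$ and the other in $[-1+\delta,-1/2]$. The matrix $\Pi_-$ has rank
one and norm at least one. So $c_-/\|\Pi_-\|$ is the product of an affine
function of $g_0$ and an affine function of $g_1$, each with a unit vector of
coefficients. We can therefore choose the two amounts so that
$|c_-|\ge c\delta^2$.

With this choice $c_+^2-c_-^2\ge m/2\mu$. Thus $\ln|c_+/c_-|$ is positive, its
inverse is polynomial, and it is at most $C\ln\kappa$. Let
$z_0=\mu^{-1}\log(-c_+/c_-)$, with the principal logarithm, so that
\[
\Delta(z)=c_-e^{-z\mu_-}\bigl(1-e^{-\mu(z-z_0)}\bigr),\qquad\Re z_0>0 .
\]
Let $\mathcal C$ be the circle of radius $\min(1/\mu,\Re z_0/2)$ around $z_0$.
It lies in the right half plane, and $\mu|z|\le C\ln\kappa$ on it. Therefore
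$|z|$, $1/|\Delta(z)|$ and $\max_{|y|\le1}\|e^{yzSQ}\|$ are polynomial on
$\mathcal C$.

Let $\cK$ be the inverse of $\psi\mapsto S\psi'$ on $L^2([0,1];\mathbb C^2)$,
with the boundary conditions of (\ref{eq:ode}). Its kernel is constant above
the diagonal and constant below it. It is bounded by an absolute constant,
because $1-g_0g_1\ge1$. The operator $I+zQ\cK$ is singular at $z_0$. On
$\mathcal C$ its inverse is $I-zQ(S\partial+zQ)^{-1}$, which has polynomial
norm by variation of constants.

\subsection{Back to the lattice}

Build a dumbbell with these gains. By (\ref{eq:gain}) this requires
$w=g/(2+g)\in[-1+\delta,3/5]$, which is possible with $|J|\le1$ once
$8\epsilon\le\delta$. Its bar lies on the line used above and has $\ell$ links
with $J=1$, where $p$ divides $\ell$. All other couplings vanish. By Lemmas
\ref{lem:thin} and \ref{lem:unique} the fixed point is unique.

Cut the bar, and correspondingly $[0,1]$, into $\ell/p$ equal cells. Define a
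map $\iota$ from $L^2$ to the lattice coordinates as follows. It gives each
right (left) moving message of the bar $\ell^{-1/2}$ times the average of
$\psi_1$ ($\psi_2$) over its cell, and sets all other coordinates to zero.
Then $\|\iota\|=1$. We need two estimates.

First, let $\Lambda_1$ be $\Lambda$ with $t$ replaced by $1$ on the bar. The
entries of $\Lambda_1^{-1}$ are bounded, since $1-w\ge2/5$ and
$1-g_0g_1\ge1$. A unit source on the bar produces a unit jump in an otherwise
constant pair of messages, and the cycles impose the boundary conditions of
(\ref{eq:ode}). So the entries between bar messages in different cells are
exactly those of the kernel of $\cK$. There are $O(\ell)$ further entries
among the messages of the dumbbell, and $\Lambda_1$ is the identity on all
other coordinates. Hence
\begin{equation}
\|\ell^{-1}\Lambda_1^{-1}-\iota\cK\iota^*\|\le C\ell^{-1/2}.
\label{eq:est1}
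\end{equation}

Second, put $\tilde Q=\iota^*A^{-1}\iota$. We claim that
\begin{equation}
\|(\tilde Q-Q)\cK\|\le C\kappa^2\ell^{-1/2}.
\label{eq:est2}
\end{equation}
Let $\psi$ be a unit vector $e\in\mathbb C^2$ times the indicator of an
interval. Let $\chi$ be the periodic vector
$(p/\ell)^{1/2}\hat A(0)^{-1}\Theta e$, cut off outside the columns of the
lattice that correspond to this interval. Except near the two cycles, the rows
of $A$ in these columns are those of the ferromagnetic line. So
$A\chi-\iota\psi$ is supported on $O(1)$ columns near the endpoints of the
interval, and has norm at most $C\kappa\ell^{-1/2}$. It follows that
$\|A^{-1}\iota\psi-\chi\|\le C\kappa^2\ell^{-1/2}$.

By the definition of $Q$, we have $\iota^*\chi=Q\psi$ outside $O(1)$ cells.
Therefore $\|(\tilde Q-Q)\psi\|\le C\kappa^2\ell^{-1/2}$. Each column of the
kernel of $\cK$ is a bounded combination of two such functions $\psi$. This
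proves (\ref{eq:est2}), even in the Hilbert-Schmidt norm.

Take for $\ell$ a sufficiently large polynomial. By (\ref{eq:est2}), all
operators on the segment from $I+zQ\cK$ to $I+z\tilde Q\cK$ have inverses of
polynomial norm for $z\in\mathcal C$. The rank of a spectral projection is
constant along such a deformation. So $I+z\tilde Q\cK$ is singular at some $z$
inside $\mathcal C$.

Write $Y=A^{-1}\iota\cK$, so that $\tilde Q\cK=\iota^*Y$. The matrix
$I+zY\iota^*$ is singular at the same point. On $\mathcal C$ its inverse
$I-zY(I+z\iota^*Y)^{-1}\iota^*$ is bounded by a polynomial independent of
$\ell$. Finally, (\ref{eq:est1}) and $\|\Lambda-\Lambda_1\|\le C\epsilon$ give
\[
\Bigl\|\Bigl(\Lambda+\frac z\ell A^{-1}\Bigr)\Lambda_1^{-1}-(I+zY\iota^*)\Bigr\|
\le C\ell\epsilon+C|z|\kappa\ell^{-1/2}.
\]
Choose first $\ell$ and then $1/\epsilon$ larger than suitable polynomials.
The segment between these two matrices then consists of invertible matrices
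for all $z\in\mathcal C$. By the argument principle their determinants have
the same number of zeros inside $\mathcal C$. Thus $\det(z/\ell+A\Lambda)=0$
for some $z$ with $\Re z>0$, and Theorem \ref{thm:lower} is proved. \qed

For damping rules the theorem gives a bound on the speed. Multiply the
correction of parallel GBP+GF at every site by one $8\times8$ matrix $\Omega$,
with $\|\Omega\|\le1$, chosen freely as a function of $\beta$. If no
instability of the above kind occurs, the smallest singular value of $\Omega$
is at most $Ce^{-c\beta}$, and so is $|\det\Omega|$. On an isolated site the
Jacobian is $I-\Omega$. It then has an eigenvalue within $Ce^{-c\beta/8}$ of
one, so even a free spin takes exponentially many sweeps to relax.

\subsection{The logarithm is optimal}

\begin{theorem}
\label{thm:upper}
For every $\beta$ there is a local scheme of range one, with
$\kappa\le e^{2\beta}$, whose Jacobian has all its eigenvalues in $[0,1]$ on
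every thin sample with $|J_L|\le1$ and a unique fixed point.
\end{theorem}

\begin{proof}
We solve for the two messages of a link together, as in the belief
optimization of Welling and Teh \cite{welling}. The algebra is that of the
Ihara-Bass formula \cite{WF}. On the non zero links $L=\{i,j\}$ let
$(Tu)_{L\to i}=t_Lu_{L\to j}$ and $(\Sigma u)_i=\sum_Lu_{L\to i}$. Then
$\Lambda=I+T-T\Sigma^*\Sigma$.

Take $A=\eta(I+T)^{-1}$ with $\eta=e^{-2\beta}/2$, so that
$\kappa\le(1+t)/(1-t)=e^{2\beta}$. Apart from the eigenvalue $1$, the matrix
$A\Lambda/\eta=I-(I+T)^{-1}T\Sigma^*\Sigma$ has the same eigenvalues as
$H=I-\Sigma(I+T)^{-1}T\Sigma^*$, whose entries are
\[
H_{ii}=1+\sum_j\frac{t_{ij}^2}{1-t_{ij}^2},\qquad
H_{ij}=-\frac{t_{ij}}{1-t_{ij}^2}.
\]
This is the Hessian of the Bethe free energy at the paramagnetic point, after
eliminating the link correlations \cite{WF}. For finite couplings the Bethe
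free energy attains its minimum at a fixed point of BP \cite{yedidia}. If the
GBP fixed point is unique, Lemma \ref{lem:thin} shows that this minimum is the
paramagnetic point, so $H\ge0$. Also $\|H\|\le1+4t/(1-t)\le1/\eta$.
\end{proof}

\section{Summary and Conclusions}
\label{sec:end}

We asked how far the convergence of plaquette GBP can be extended by changing
its implementation. All gauges have the same fixed points, and none of them
removes the low temperature failure. For diluted couplings whose support
contains $[-1,1]$, and a gauge chosen in advance, a typical large sample has
no stable fixed point when $\beta\ge\beta_0$, whatever the uniform damping and
the fixed order of the updates. The constant $\beta_0$ does not depend on the
amount of dilution, and for diluted Gaussian couplings any $\beta>0$ will do.
For diluted $\pm1$ couplings we obtained the low temperature statement for
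parallel GBP+GF.

A general local preconditioner can do better, but only slowly. For a fixed
range and number of variables per site, the smallest condition number that
avoids instability on all thin samples with $|J|\le1$ and a unique fixed point
lies between $e^{\beta/C}/2$ and $e^{2\beta}$. On these samples the failure
cannot be attributed to competing solutions, since there is only one.

Our proofs need couplings that vanish exactly, and they do not cover the
undiluted $\pm1$ model simulated in \cite{source}. The constants are not
optimized and the dumbbells are rare, so the results do not explain the
measured value $\beta\simeq1.2$. Theorem \ref{thm:lower} is a worst case bound
on conditioning, which we turned into a bound on running time only for damping
matrices. Random update orders, and step sizes that adapt to non local
information, also remain open.

\end{document}
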